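\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\setA}{\mathsf{A}}
\newcommand{\setM}{\mathsf{M}}
\newcommand{\setH}{\mathsf{H}}
\newcommand{\scrE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\triangleq}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf The communication cost of satisfying every agent in distributed stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of $m$ agents that minimize a sum of private three-term convex costs under linear constraints on the edges. The smooth terms are available through a heavy-tailed stochastic oracle. When the degrees, the matrices and the blocks of one primal-dual solution are bounded, splitting methods bring the average optimality residual below $\eps$ in $O(1/\eps)$ communication rounds, whatever the size of the network. We determine the cost of doing so at every agent. For small $\eps\geq1/m$ it is $m^{1/4}\eps^{-3/4}$ rounds, up to a factor $O((\log m)^{3/4})$. The lower bound holds for all algorithms, with unlimited messages and computation, already for smooth noiseless costs in dimension five. For deterministic methods whose number of oracle calls does not depend on the dimension, the cost rises to $\Theta(\sqrt m/\eps)$.
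\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network of $m$ agents that cooperate to solve the convex problem
\begin{equation}\label{eq:P}
\begin{split}
&\min_{x_1,\dots,x_m}\ \sum_{i\in V}f_i(x_i)+g_i(x_i)+h_i(L_ix_i)\\
&\ \text{s.t. }A_{ij}x_i+A_{ji}x_j=b_e\quad\forall e=\{i,j\}\in E.
\end{split}
\end{equation}
The functions $g_i,h_i$ may be nonsmooth, and the smooth term $f_i=\Ex[F_i(\cdot,\xi)]$ can only be sampled. Latafat, Freris and Patrinos \cite{LFP} designed a primal-dual splitting method for the deterministic problem. Franci and Staudigl \cite{FS} introduced its mini-batch version STriPD, studied its almost sure convergence without a uniform variance bound, and left its complexity open. These methods are attractive because their step sizes, updates and messages are all local. It is natural to ask whether the running time can be local too, that is, nearly independent of $m$.

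The answer depends on the stopping rule. Each agent can measure how far its own stationarity condition and its own coupling constraints are from being satisfied. Suppose that the degrees and matrices are bounded, and that some solution assigns a bounded decision and bounded multipliers to each agent. Then known results make the root mean square of these residuals smaller than $\eps$ in $O(1/\eps)$ rounds. An average, however, is a weak guarantee. In a dispatch problem, a large imbalance in one area is not repaired by the accuracy of the others, and a network with local stopping tests finishes only when the last test is passed. For the largest residual, the Euclidean theory gives only $O(\sqrt m/\eps)$ rounds. We show that a power of $m$ is unavoidable, and we find which one.

\subsection{Main results and relation to the literature}

Let $K(m,\eps)$ be the number of rounds needed, in the worst case, to bring every residual below $\eps$. Precise definitions are in Section \ref{sec:alg}. We prove the following.
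\begin{enumerate}
\item[(i)] There is an algorithm showing that
\[
K(m,\eps)=O\big(m^{1/4}(\eps^{-1}\log m)^{3/4}\big).
\]
It needs only a locally bounded $p$-th moment of the noise, for some $p>1$ (Theorem \ref{thm:upper}).
\item[(ii)] For $1/m\leq\eps\leq\eps_0$, where $\eps_0$ is an absolute constant,
\[
K(m,\eps)=\Omega\big(m^{1/4}\eps^{-3/4}\big).
\]
Here the algorithm may be randomized, know the graph, and send entire cost functions as messages (Theorem \ref{thm:lower}).
\item[(iii)] Methods that are deterministic given the samples, and make a dimension-independent number of gradient and proximal calls, need $\Theta(\sqrt m/\eps)$ rounds (Theorem \ref{thm:split}). The lower bound covers distributed STriPD with any batch sizes.
\end{enumerate}

The communication lower bounds of \cite{AS,Sca} concern the objective value in consensus problems and apply to restricted classes of algorithms. For affine constraints, complexity has been studied in terms of spectral condition numbers \cite{Yar}. Size-independent guarantees for individual agents are known under strong convexity and conditioning hypotheses, which make sensitivities decay with distance \cite{RT,Bro}. We assume none of these. We are not aware of an earlier lower bound polynomial in $m$, or an earlier upper bound with exponent below $1/2$, for the largest residual in our setting.

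Several neighboring results would suggest a logarithmic answer. The value of a packing or covering program can be approximated in logarithmically many rounds \cite{KMW}. Linear $\ell_\infty$ regression has iteration complexity polylogarithmic in the dimension \cite{She}. Closest to our question, Balliu et al.\ \cite{Bal} make every node locally optimal for a potential problem in polylogarithmically many rounds on bounded-degree graphs. Their polynomial lower bound, which like ours propagates a majority through layers, needs large degrees. Theorem \ref{thm:lower} shows that the optimality conditions of convex programs behave differently, at degree eight.

Our algorithm has several ancestors. Local solutions are averaged in \cite{KMW}, exponential random shifts come from \cite{MPX}, and random partitions of unity from \cite{LN}. We measure the error of averaging by the transportation formula of \cite{BSS}, and localize with an exponential weight in the manner of \cite{CT}. Counting the few large coordinates recalls \cite{CKMST}. The new point is that a smooth partition of unity and a sharp random one each reduce the averaging error, and the two gains multiply. Theorem \ref{thm:split} combines our lower-bound construction with a resisting oracle \cite{NY} for chains split between two agents \cite{AS}.

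\subsection{Notation and preliminary results}

All spaces are finite-dimensional and Euclidean. We write $i\sim j$ for adjacency, $d_G$ for the graph distance, and $B(k,r)=\{i\mid d_G(i,k)\leq r\}$. The first lemma is the transportation formula.

\begin{lemma}[\cite{BSS}]\label{lem:transport}
Let $\setA$ be monotone, let $s^k\in\setA(z^k)$, and let $\theta$ be a probability vector. Put $\bar z=\sum_k\theta^kz^k$ and $\bar s=\sum_k\theta^ks^k$. Then, for all $s\in\setA(z)$,
\[
\inner{s-\bar s,z-\bar z}\geq-\tfrac12\sum_{k,l}\theta^k\theta^l\inner{s^k-s^l,z^k-z^l}.
\]
\end{lemma}
Indeed, the difference of the two sides is $\sum_k\theta^k\inner{s-s^k,z-z^k}\geq0$.

\begin{lemma}[\cite{vBE}]\label{lem:vBE}
Let $1<p\leq2$. The mean of $N$ i.i.d.\ centered vectors with $p$-th moment at most $\sigma^p$ has $p$-th moment at most $2\sigma^pN^{1-p}$.
\end{lemma}
The vector case follows from the scalar one by averaging over one-dimensional projections.

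\begin{lemma}\label{lem:expander}
For every even $N$ there is a $3$-regular bipartite multigraph with $N$ vertices per side in which any two sets of at least $N/2$ vertices on opposite sides are joined by at least $N/24$ edges.
\end{lemma}
\begin{proof}
By \cite{MSS} there is a $3$-regular bipartite multigraph whose $N\times N$ biadjacency matrix has second singular value at most $2\sqrt2$. The centered indicator of a set of size $N/2$ has norm $\sqrt N/2$. Two such sets are therefore joined by at least $(3-2\sqrt2)N/4\geq N/24$ edges.
\end{proof}

\section{Local Primal-Dual Algorithm}\label{sec:alg}

Assign each edge to one of its endpoints, called its owner. The block $z_i$ of agent $i$ consists of $x_i$, a dual variable $v_i$ for $h_i$, and the multipliers $y_e$ of the edges it owns. Its optimality conditions are
\begin{align*}
0&\in\nabla f_i(x_i)+\partial g_i(x_i)+L_i^*v_i+\textstyle\sum_{j\sim i}A_{ij}^*y_{\{i,j\}},\\
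0&\in\partial h_i^*(v_i)-L_ix_i,\\
0&=b_e-A_{ij}x_i-A_{ji}x_j\quad(e=\{i,j\}\text{ owned by }i).
\end{align*}
We write them as $0\in\setA_i(z_i)+(\setM z)_i$. Here $\setA_i$ collects the constants and the terms in $z_i$, and $(\setM z)_i=\sum_{j\sim i}\setM_{ij}z_j$ collects the rest. Define
\[
\res_i(z)\eqdef\dist\big(0,\setA_i(z_i)+(\setM z)_i\big)\in[0,\infty].
\]
We call $z$ an \emph{$\eps$-solution} if $\res_i(z)\leq\eps$ for every $i$. Fix constants $\Delta\geq8$ and $\beta\geq4$.

\begin{assumption}\label{ass:1}
The data of \eqref{eq:P} satisfy:
\begin{itemize}
\item[(i)] $G$ is connected, with $m\geq2$ and degrees at most $\Delta$.
\item[(ii)] $g_i,h_i$ are proper, closed and convex, and $f_i$ is convex with $\beta$-Lipschitz gradient.
\item[(iii)] $\norm{L_i}\leq1$ and $\norm{A_{ij}}\leq1$.
\item[(iv)] Some exact solution $z^*$ has $\norm{z_i^*}\leq1$ for all $i$.
\end{itemize}
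\end{assumption}

Replacing each cost $c$ by $R^{-2}c(R\,\cdot)$ and $b_e$ by $b_e/R$ divides solutions and residuals by $R$ and preserves $\beta$. A bound $R$ in (iv) thus amounts to replacing $\eps$ by $\eps/R$.

Each $\setA_i$ is maximally monotone, being a subdifferential plus a skew linear map. Moreover, $\setM_{ji}=-\setM_{ij}^*$ and $\norm{\setM_{ij}}\leq1$. Pairing the two terms of each edge gives, for any real weights $c_i$ and any vector $d$,
\begin{equation}\label{eq:parts}
\Big|\sum_ic_i\inner{(\setM d)_i,d_i}\Big|\leq\sum_{\{i,j\}\in E}|c_i-c_j|\,\norm{d_i}\norm{d_j}.
\end{equation}

\begin{assumption}\label{ass:2}
The stochastic oracle (SO) of agent $i$ returns independent unbiased samples $\nabla F_i(x,\xi)$ of $\nabla f_i(x)$. For a known $p\in(1,2]$ and a known finite nondecreasing function $\sigma$,
\[
\Ex\norm{\nabla F_i(x,\xi)-\nabla f_i(x)}^p\leq\sigma(\norm{x})^p.
\]
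\end{assumption}
The noise model of \cite{FS} corresponds to $p=2$ and a polynomial $\sigma$.

We count communication as in the LOCAL model \cite{Lin}. Agent $i$ knows $G$, $\eps$, its own $g_i,h_i,L_i$ and the data of its incident edges, and it may query its SO. In a round, neighbors exchange arbitrary messages. Computation is free and random bits may be shared. After $K$ rounds, agent $i$ outputs $z_i$, which can depend only on the random bits and on the data and samples of the agents in $B(i,K)$. Let $K(m,\eps)$ be the least $K$ for which some algorithm outputs an $\eps$-solution with probability at least $3/4$ on every $m$-agent instance satisfying Assumptions \ref{ass:1} and \ref{ass:2}.

\subsection{Anchored splitting}\label{sec:baseline}

We first recall what existing methods give. Let $\mathsf S$ be the Condat--V\~u map for \eqref{eq:P} \cite{Con,Vu}, with small constant step sizes. It costs two rounds, it is nonexpansive in a Hilbert norm equivalent to the Euclidean one, and $\sum_i\res_i(\mathsf Sz)^2=O(\norm{z-\mathsf Sz}^2)$. All constants depend only on $\Delta$ and $\beta$. In that Hilbert norm, Halpern's iteration $z^{t+1}=\frac{t+1}{t+2}\mathsf Sz^t$ from $z^0=0$ satisfies $\norm{z^t-\mathsf Sz^t}\leq2\norm{z^*}/(t+1)$ \cite{Lie}. Hence
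\begin{equation}\label{eq:baseline}
\textstyle\sum_i\res_i(\mathsf Sz^t)^2=O(m/t^2).
\end{equation}
This yields both bounds quoted in the introduction.

Mini-batches do not change the count. The exact iterates stay in a ball of radius $O(\sqrt m)$. By nonexpansiveness, $t$ gradient errors of norm $O(\eps/t)$ move the iterates, and the residual bound, by $O(\eps)$. By Lemma \ref{lem:vBE} and a union bound, a batch size independent of the dimension achieves this accuracy with probability $3/4$.

\subsection{Gluing local solutions}

Algorithm \ref{alg:glue} replaces the anchor $0$ by a random mixture of local solutions. It then regularizes around this anchor with a force that stays small at every agent. Let $0<\eps\leq1$ and
\[
\eta\eqdef\frac{\eps}{12\Delta},\qquad q\eqdef\Big(\frac{\eta m}{\log m}\Big)^{1/4},\qquad\lambda\eqdef\frac{\eta}{q}.
\]
We assume $q>2$ until the proof of Theorem \ref{thm:upper}. Set
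\begin{gather*}
\scrE\eqdef\frac{2^{11}\Delta m\lambda^2}{\eta},\qquad D\eqdef\frac\eta\lambda+\frac\scrE\eta,\qquad\mu\eqdef\frac\eta D,\\
\rho\eqdef\Big\lceil\frac1\lambda\log\frac{16m^3}{\lambda}\Big\rceil,\\
r\eqdef\Big\lceil\frac{4\scrE\lambda}{\eta^2}+\frac{2\Delta}{\lambda}\log\frac{4\Delta mD^3}{\eta^3}\Big\rceil.
\end{gather*}
Let $\kappa_i^k\eqdef e^{-\lambda d_G(i,k)}$ if $d_G(i,k)\leq\rho$, and $\kappa_i^k\eqdef0$ otherwise. Given independent exponential variables $X_k$ of mean one, define two probability vectors for each $i$:
\begin{equation}\label{eq:weights}
\pi_i^k\eqdef\frac{\kappa_i^k}{\sum_l\kappa_i^l},\qquad
\theta_i^k\eqdef\frac{(\kappa_i^k/X_k)^q}{\sum_l(\kappa_i^l/X_l)^q}.
\end{equation}
The algorithm uses only $\theta$, while $\pi$ serves the analysis. Finally, let $\setH(w)\eqdef P_\eta(\lambda w)+\mu w$, where $P_\eta$ is the projection onto the centered ball of radius $\eta$.

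\begin{algorithm}[t]
\caption{Glued anchor algorithm}\label{alg:glue}
\textbf{1. Sample.} Each agent $i$ builds a convex surrogate $\hat f_i$ whose gradient is meant to be within $\lambda$ of $\nabla f_i$ on $\{\norm{x}\leq D+1\}$ (Lemma \ref{lem:sample}). Let $\hat\setA_i$ be $\setA_i$ with $\hat f_i$ in place of $f_i$.\\
\textbf{2. Solve locally.} Each agent $k$ picks a vector $z^k$ supported on $B(k,\rho+1)$, with all $\norm{z_i^k}\leq1$, and elements $s_i^k\in\hat\setA_i(z_i^k)$ such that
\[
\norm{s_i^k+(\setM z^k)_i}\leq\lambda\quad\forall i\in B(k,\rho).
\]
\textbf{3. Glue.} Each agent $k$ draws $X_k$, and each agent $i$ forms
\[
\bar z_i=\textstyle\sum_k\theta_i^kz_i^k,\qquad\bar s_i=\sum_k\theta_i^ks_i^k.
\]
\textbf{4. Correct.} For $S\subseteq V$, let $w^S$ be the vector supported on $S$ that solves, for all $i\in S$,
\[
\bar s_i\in\hat\setA_i(\bar z_i+w_i)+(\setM w)_i+\setH(w_i).
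\]
Agent $k$ outputs $z_k=\bar z_k+w_k^{B(k,r)}$.
\end{algorithm}

The inclusion in Step 4 is maximally and strongly monotone, so $w^S$ exists and is unique. If a choice in Step 1 or 2 is impossible, the affected agents output zero. The output of agent $k$ depends only on $B(k,r+2\rho)$, so the algorithm takes $r+2\rho$ rounds.

\section{Complexity analysis}

We treat the four steps in order and conclude with Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:sample}
Let $\zeta,R>0$. With finitely many samples and no communication, agent $i$ can find a convex $\hat f_i$ with $\beta$-Lipschitz gradient such that, with probability at least $1-1/(16m)$,
\[
\norm{\nabla\hat f_i(x)-\nabla f_i(x)}\leq\zeta\quad\text{whenever }\norm x\leq R.
\]
\end{lemma}
\begin{proof}
Take a finite $\zeta/(4\beta)$-net of the ball and average a mini-batch at each of its points. By Lemma \ref{lem:vBE} and a union bound, large enough batches make all averages $\zeta/4$-accurate with the stated probability. Choose any convex $\hat f_i$ with $\beta$-Lipschitz gradient that fits them within $\zeta/4$. On the good event $f_i$ is such a function. The two gradients then differ by at most $\zeta/2$ on the net, and by at most $\zeta$ on the ball.
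\end{proof}

With probability at least $15/16$, all surrogates in Step 1 are accurate. We condition on such samples. Step 2 is then feasible, since the restriction of $z^*$ is an admissible choice. Its results do not depend on the variables $X_k$.

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:weights} satisfy:
\begin{itemize}
\item[(i)] $\norm{\pi_i-\pi_j}_1\leq6\lambda$ for all $i\sim j$.
\item[(ii)] With probability at least $15/16$, $\norm{\theta_i-\theta_j}_1\leq6\eta$ for all $i\sim j$.
\item[(iii)] $\Ex[\theta_i^k\theta_i^l]\leq8\pi_i^k\pi_i^l/q$ for all $i$ and $k\neq l$.
\end{itemize}
\end{lemma}
\begin{proof}
For nonzero nonnegative vectors $a,b$,
\begin{equation}\label{eq:normalize}
\Big\|\frac{a}{\norm a_1}-\frac{b}{\norm b_1}\Big\|_1\leq\frac{2\norm{a-b}_1}{\norm a_1}.
\end{equation}
Let $i\sim j$. If $\kappa_i^k$ and $\kappa_j^k$ are both positive, they differ by at most $(e^\lambda-1)\kappa_i^k\leq2\lambda\kappa_i^k$. If only one is positive, it equals $e^{-\lambda\rho}\leq\lambda/(16m^3)$. As $\kappa_i^i=1$, we get $\norm{\kappa_i-\kappa_j}_1\leq3\lambda\norm{\kappa_i}_1$, which proves (i).

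For $i\neq k$, the event $X_i>16m^2X_k$ has probability $1/(1+16m^2)$. So with probability at least $15/16$ it occurs for no pair. Put $a^k=(\kappa_i^k/X_k)^q$ and $b^k=(\kappa_j^k/X_k)^q$. If both are positive, they differ by at most $(e^\eta-1)a^k\leq2\eta a^k$. If only one is positive, it is at most $(16m^2e^{-\lambda\rho})^qa^i\leq\eta a^i/m$. Now \eqref{eq:normalize} gives (ii).

For (iii), drop the index $i$ and discard the $k$ with $\pi^k=0$. The variables $Y_k=X_k/\pi^k$ are independent exponentials with rates $\pi^k$. Their minimum $Y$ is exponential with mean one, and is attained at $k$ with probability $\pi^k$, independently of its value. Given $Y$ and the minimizing index, the other differences $Y_k-Y$ are independent exponentials with rates $\pi^k$. We have $\theta^k\leq(Y/Y_k)^q$. For a non-minimizing $k$, the conditional mean of this bound is at most
\[
\pi^k\int_0^\infty(1+t/Y)^{-q}\,dt=\frac{\pi^kY}{q-1}.
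\]
Distinguishing whether the minimum is attained at $k$, at $l$, or elsewhere, we obtain
\[
\Ex[\theta^k\theta^l]\leq\pi^k\pi^l\Big(\frac{2\,\Ex Y}{q-1}+\frac{\Ex Y^2}{(q-1)^2}\Big)\leq\frac8q\pi^k\pi^l.
\]
\end{proof}

The pair $(\bar z_i,\bar s_i)$ need not lie in the graph of $\hat\setA_i$. The next lemma bounds the total defect. It gains a factor $\lambda$ from the smoothness of $\pi$ and a factor $1/q$ from the sharpness of $\theta$.

\begin{lemma}\label{lem:anchor}
With probability at least $7/8$,
\begin{equation}\label{eq:anchor1}
\norm{\bar s_i+(\setM\bar z)_i}\leq7\Delta\eta\quad\forall i\in V,
\end{equation}
and there are numbers $e_i\geq0$ with $\sum_ie_i\leq\scrE$ such that
\begin{equation}\label{eq:anchor2}
\inner{s-\bar s_i,w}\geq-e_i\quad\text{whenever }s\in\hat\setA_i(\bar z_i+w).
\end{equation}
\end{lemma}
\begin{proof}
We have
\begin{align*}
\bar s_i+(\setM\bar z)_i={}&\textstyle\sum_k\theta_i^k\big(s_i^k+(\setM z^k)_i\big)\\
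&+\textstyle\sum_{j\sim i}\setM_{ij}\sum_k(\theta_j^k-\theta_i^k)z_j^k.
\end{align*}
On the event of Lemma \ref{lem:weights}(ii), the norm of this vector is at most $\lambda+6\Delta\eta$. This gives \eqref{eq:anchor1}.

For $k,l\in B(i,\rho)$, let $\ell_i^{kl}\eqdef\inner{s_i^k-s_i^l,z_i^k-z_i^l}\geq0$, and let $\ell_i^{kl}\eqdef0$ otherwise. By Lemma \ref{lem:transport}, \eqref{eq:anchor2} holds with $e_i=\frac12\sum_{k\neq l}\theta_i^k\theta_i^l\ell_i^{kl}$.

Fix $k,l$ and put $d=z^k-z^l$, so that $\norm{d_i}\leq2$. Wherever $\pi_i^k\pi_i^l>0$, Step 2 gives $\ell_i^{kl}\leq-\inner{(\setM d)_i,d_i}+4\lambda$. By \eqref{eq:parts},
\begin{align*}
\sum_i\pi_i^k\pi_i^l\ell_i^{kl}\leq{}&4\sum_{\{i,j\}\in E}|\pi_i^k\pi_i^l-\pi_j^k\pi_j^l|\\
&+4\lambda\sum_i\pi_i^k\pi_i^l.
\end{align*}
For $i\sim j$, Lemma \ref{lem:weights}(i) gives $\sum_{k,l}|\pi_i^k\pi_i^l-\pi_j^k\pi_j^l|\leq12\lambda$. Since $|E|\leq\Delta m/2$, summing over $k,l$ yields
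\[
\textstyle\sum_{i,k,l}\pi_i^k\pi_i^l\ell_i^{kl}\leq24\Delta\lambda m+4\lambda m\leq28\Delta\lambda m.
\]
By Lemma \ref{lem:weights}(iii), $\Ex\sum_ie_i\leq112\Delta\lambda m/q\leq\scrE/16$. Markov's inequality completes the proof.
\end{proof}

The map $\setH$ has strong monotonicity modulus $\lambda$ only until its projection saturates. A small total defect implies that few agents saturate, and this makes the correction local.

\begin{lemma}\label{lem:local}
Suppose that \eqref{eq:anchor2} holds with $e_i\geq0$ and $\sum_ie_i\leq\scrE$. Then $\norm{w_i^S}\leq D$ for all $S$ and $i$. Moreover,
\[
\norm{w_j^{B(k,r)}-w_j^V}\leq\eta\quad\forall k\in V,\ j\in B(k,1).
\]
\end{lemma}
\begin{proof}
Pair the inclusion of Step 4 with $w_i^S$ and sum over $S$. The terms in $\setM$ cancel, and \eqref{eq:anchor2} gives
\[
\textstyle\sum_i\min\{\lambda\norm{w_i^S}^2,\eta\norm{w_i^S}\}\leq\scrE.
\]
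Thus $\norm{w_i^S}\leq D$, and at most $\scrE\lambda/\eta^2$ agents have $\lambda\norm{w_i^S}>\eta$.

Now let $S=B(k,r)$ and $d=w^S-w^V$. Let $U$ be the set of agents at which both $\lambda\norm{w_i^S}\leq\eta$ and $\lambda\norm{w_i^V}\leq\eta$. Monotonicity of $\hat\setA_i$ and $P_\eta$ gives
\begin{equation}\label{eq:mono}
(\mu+\lambda\mathbf 1_{i\in U})\norm{d_i}^2\leq-\inner{(\setM d)_i,d_i}\quad\forall i\in S.
\end{equation}
Call $t\in\{0,\dots,r-1\}$ \emph{free} if all agents at distance $t$ or $t+1$ from $k$ lie in $U$. At most $4\scrE\lambda/\eta^2$ indices are not free. Set $c(0)=1$. For $t<r$, let $c(t+1)=c(t)/(1+\lambda/\Delta)$ if $t$ is free, and $c(t+1)=c(t)$ otherwise. Let $c(t)=0$ for $t>r$. Since $\log(1+\lambda/\Delta)\geq\lambda/(2\Delta)$, the choice of $r$ ensures
\[
c(r)\leq\eta^3/(4\Delta mD^3).
\]

Multiply \eqref{eq:mono} by $c_i=c(d_G(i,k))$, sum, and apply \eqref{eq:parts}. An edge inside $S$ with $c_i\neq c_j$ has both ends in $U$, and $|c_i-c_j|=(\lambda/\Delta)\min\{c_i,c_j\}$. Together these edges contribute at most $\frac\lambda2\sum_{i\in U}c_i\norm{d_i}^2$, which the left side absorbs. Each edge leaving $S$ contributes at most $4D^2c(r)$. Therefore
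\[
\mu\textstyle\sum_ic_i\norm{d_i}^2\leq2\Delta mD^2c(r)\leq\mu\eta^2/2.
\]
The claim follows because $c_j\geq1/2$ on $B(k,1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\Delta$, such that for all $m\geq2$ and $0<\eps\leq1$,
\[
K(m,\eps)\leq C\,m^{1/4}\Big(\frac{\log m}{\eps}\Big)^{3/4}.
\]
\end{theorem}
\begin{proof}
Put $T\eqdef m/q^3=m^{1/4}(\eta^{-1}\log m)^{3/4}$. If $q\leq2$, then $m\leq8T$. In this case the agents build surrogates of accuracy $\eps/2$ on the unit ball and share all data in $m-1$ rounds. By a common rule they select an $\eps/2$-solution of the surrogate problem with blocks in the unit ball. With probability at least $15/16$, $z^*$ is a candidate and every candidate is an $\eps$-solution.

If $q>2$, run Algorithm \ref{alg:glue}. With probability at least $13/16$ the surrogates are accurate and the conclusions of Lemma \ref{lem:anchor} hold. Fix $k$ and write $w=w^{B(k,r)}$. By Step 4, the set $\hat\setA_k(z_k)+(\setM z)_k$ contains
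\[
\bar s_k+(\setM\bar z)_k-\setH(w_k)+\textstyle\sum_{j\sim k}\setM_{kj}\big(w_j^{B(j,r)}-w_j\big).
\]
By Lemma \ref{lem:local}, $\norm{\setH(w_k)}\leq\eta+\mu D=2\eta$, and both $w_j^{B(j,r)}$ and $w_j$ are within $\eta$ of $w_j^V$. Also $\norm{z_k}\leq D+1$, so passing from $\hat\setA_k$ to $\setA_k$ costs at most $\lambda$. With \eqref{eq:anchor1} we get
\[
\res_k(z)\leq7\Delta\eta+2\eta+2\Delta\eta+\lambda\leq\eps.
\]

It remains to count rounds. We have $\lambda^{-1}\log m=T$ and $\scrE\lambda/\eta^2=2^{11}\Delta T$. Since $q>2$, the numbers $1/\eta$, $1/\lambda$ and $D$ are $O(m)$, so the logarithms in $\rho$ and $r$ are $O(\log m)$. Hence $r+2\rho=O(T)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:upper} is a statement about communication. Its sample count is polynomial in $m/\eps$ when the local dimensions are bounded and $\sigma$ is a polynomial, but it is exponential in the local dimension. Step 2 is in general a nonconvex search. Theorem \ref{thm:split} shows that ordinary splitting methods cannot reach the same bound.
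\end{remark}

\begin{remark}
Suppose each $\setA_i$ is known to its agent and has an affine graph, as for quadratic costs. Mixtures of local solutions then stay in the graph. Steps 2 and 3, with $\lambda=\eta$ and $\pi$ in place of $\theta$, already give an $\eps$-solution in $O(\eps^{-1}\log(m/\eps))$ rounds. The barrier in Theorem \ref{thm:lower} is therefore a nonlinear effect.
\end{remark}

\section{Lower Bounds}

All instances in this section are noiseless and have no terms $h_i$. By rescaling, it suffices that the blocks of a solution are bounded by an absolute constant. A small instance can be enlarged to exactly $m$ agents by attaching to a leaf a path with zero costs and vacuous constraints.

\subsection{Sensors and collectors}

Two devices are used in both proofs. The first lets a convex cost report a nonconvex function of its argument. Let $\phi(t)\eqdef\sqrt{1+t^2}$.

\begin{lemma}\label{lem:sensor}
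Let $\alpha$ be a $C^2$ function with $\norm{\nabla\alpha}\leq1$ and $\norm{\nabla^2\alpha}\leq1$. Then the \emph{sensor cost}
\[
\psi_\alpha(u,a)\eqdef\phi(a-\alpha(u))+\tfrac12\norm u^2
\]
is convex with $4$-Lipschitz gradient. At $a=\alpha(u)$ its gradient is $(u,0)$.
\end{lemma}
\begin{proof}
The function $\psi_\alpha$ is the maximum over $|t|\leq1$ of the convex functions $ta-t\alpha(u)+\frac12\norm u^2+\sqrt{1-t^2}$. As $|\phi'|,|\phi''|\leq1$, its Hessian has norm at most $(1+\norm{\nabla\alpha}^2)+\norm{\nabla^2\alpha}+1\leq4$. Finally, $\phi'(0)=0$.
\end{proof}

The second device is a \emph{collector}: a complete binary tree with $N\geq2$ leaves. Leaf $i$ has a scalar variable $a_i$, its \emph{reading}, which occurs only in $f_i$ and in the constraint on its tree edge. An inner agent has zero cost, variables $(t_1,t_2)$, and reading $(t_1+t_2)/\sqrt2$. The edges to its children require $t_1$ and $t_2$ to equal their readings. An \emph{exit edge} equates the reading $o$ of the root with a scalar variable of an outside agent. Let $y_0$ be the multiplier of this edge. All matrices involved have norm one.

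\begin{lemma}\label{lem:collector}
Every $\eps$-solution satisfies
\[
\Big|\frac1N\sum_ia_i\Big|\leq\frac{|o|}{\sqrt N}+4\eps,\qquad
\Big|\frac{\partial f_i}{\partial a_i}\Big|\leq\frac{|y_0|}{\sqrt N}+5\eps,
\]
where $i$ ranges over the leaves.
\end{lemma}
\begin{proof}
The violation of each of the $2^t$ constraints at depth $t$ enters $o$ with weight $2^{-t/2}$. Hence $|o-N^{-1/2}\sum_ia_i|\leq\eps\sum_{t=1}^{\log_2N}2^{t/2}\leq4\eps\sqrt N$. Stationarity at an inner agent gives $|y_{\rm child}|\leq|y_{\rm parent}|/\sqrt2+\eps$. So the multiplier of a leaf edge is at most $|y_0|/\sqrt N+4\eps$ in modulus, and stationarity in $a_i$ gives the second bound.
\end{proof}

A collector thus amplifies the mean reading by $\sqrt N$ while exerting almost no force on its leaves. We connect these devices by \emph{wires}. A wire of length $n$ is a path of $n$ edges, each equating the variables at its two ends, whose inner agents have zero cost. In an $\eps$-solution, the variable and the multiplier each drift by at most $\eps$ per step along a wire.

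\subsection{Arbitrary algorithms}

The idea is to end each collector in a wire whose tip is too far away to see the sensors. This forces the mean reading to be small, which imposes a nonconvex constraint on the output. We use that constraint to carry one bit farther than any message can travel.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that, whenever $1/m\leq\eps\leq\eps_0$,
\[
K(m,\eps)\geq c\,m^{1/4}\eps^{-3/4}.
\]
This holds even if $g_i=h_i=0$, each $x_i$ has dimension at most five, and each agent knows $f_i$ exactly.
\end{theorem}
\begin{proof}
Put $\gamma=2^{-10}$. After rescaling we may assume $1/m\leq\eps\leq\gamma/2$. Given a $K$-round algorithm, set
\[
n=\max\{K+2,\lceil\gamma/\eps\rceil\},\quad\ell=\lfloor\gamma/\eps\rfloor,\quad J=\lceil n/\ell\rceil.
\]
Let $N$ be the least power of two with $N\geq\max\{2,(n\eps/\gamma)^2\}$.

\emph{The instances.} For $\tau=\pm1$, the instance $I^\tau$ has columns $0,\dots,J$, each consisting of $N$ agents called \emph{cells}. A cell of column $0$ has one scalar variable $u$ and zero cost. Every other cell has variables $(u,u_1,u_2,u_3,a)$ and the sensor cost with
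\[
\alpha(u,u_1,u_2,u_3)=1-\tfrac13\textstyle\sum_{k=1}^3\sin u\,\sin u_k.
\]
Each product $\sin u\sin u_k$ has gradient and Hessian of norm at most one, so Lemma \ref{lem:sensor} applies. We add three kinds of connections.
\begin{itemize}
\item Place the graph of Lemma \ref{lem:expander} between each pair of consecutive columns. Replace each of its edges by a wire of length $\ell\geq2$, from the variable $u$ of the earlier cell to a separate one of $u_1,u_2,u_3$ in the later cell.
\item Attach a pendant wire, called a \emph{clamp}, to the variable $u$ of each cell. Its length is $1$ in column $0$ and $n$ elsewhere. Its last edge is modified: it has a zero matrix at the terminal agent, and requires the variable at its other end to equal $\tau\pi/2$.
\item For each column $j\geq1$, make its cells the leaves of a collector. The exit edge is the first edge of a pendant \emph{alarm wire} of length $n$, whose tip has zero cost.
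\end{itemize}
A third instance $I^0$ is obtained from $I^{+1}$ by setting the root's matrix to zero on every exit edge. That edge then requires the first variable of the alarm wire to vanish.

The three instances have the same graph, of degree at most $8$. Each has a bounded exact solution. Set all $u$, $u_k$ and the variables on their wires to $\tau\pi/2$, with $\tau=1$ for $I^0$. Set all remaining variables to zero. Then $a=\alpha=0$ in every sensor, so its gradient is $(u,u_1,u_2,u_3,0)$. These gradients are balanced by multipliers of modulus $\pi/2$ between columns, at most $2\pi$ on the clamps, and zero elsewhere.

We have $\ell\leq n$, $J\leq4n\eps/\gamma$ and $N\leq2(n\eps/\gamma)^2$. The number of agents is therefore at most
\[
7Nn(J+1)\leq m_0\eqdef112\,n^4\eps^3/\gamma^3.
\]
Suppose $m_0\leq m$. The algorithm fails on each instance with probability at most $1/4$. We can thus fix its random bits so that it succeeds on all three.

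\emph{The mean readings are small.} On $I^0$, the tip of each alarm wire outputs a value of modulus at most $n\eps$. Its $K$-neighborhood has the same data in all three instances, so it outputs the same value on $I^{\pm1}$. On these two instances every collector therefore has $|o|\leq2n\eps$. Stationarity along the alarm wire, starting from the tip, gives $|y_0|\leq n\eps$.

As $n\eps/\sqrt N\leq\gamma$, Lemma \ref{lem:collector} shows that the mean of $a$ over a column is at most $4\gamma$. It also gives $|\phi'(a-\alpha)|\leq3.5\gamma$ in each sensor, whence $|a-\alpha|\leq4\gamma$. Each $u_k$ is within $\ell\eps\leq\gamma$ of the variable it copies. Consequently, between any two consecutive columns,
\begin{equation}\label{eq:agree}
\frac1{3N}\sum(1-\sin u\,\sin u')\leq9\gamma<\frac1{72}.
\end{equation}
The sum runs over the $3N$ edges of the bipartite graph, and $u,u'$ are the outputs of the two cells of an edge.

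\emph{The bit propagates.} On $I^\tau$, call a cell \emph{good} if $\tau\sin u>0$. All cells of column $0$ are good. Suppose that more than half of column $j$ is good, but at most half of column $j+1$ is. By Lemma \ref{lem:expander}, at least $N/24$ terms in \eqref{eq:agree} are then at least one. All terms are nonnegative, so this contradicts \eqref{eq:agree}. By induction, more than half of column $J$ is good, for both values of $\tau$.

However, $I^{+1}$ and $I^{-1}$ differ only on the last edges of the clamps. The endpoints of those edges are at distance at least $\min\{n-1,J\ell\}>K$ from column $J$. This column therefore has the same outputs on both instances, a contradiction.

Hence $m_0>m$. If $n=\lceil\gamma/\eps\rceil$, then $n\leq3\gamma/(2\eps)$ and $m_0\leq567\gamma/\eps<m$. So $n=K+2$, and
\[
K+2>(\gamma^3/112)^{1/4}\,m^{1/4}\eps^{-3/4}.
\]
Since $m^{1/4}\eps^{-3/4}\geq1/\eps_0$, a small $\eps_0$ absorbs the additive constant.
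\end{proof}

At $\eps=1/m$ the bound is already linear in $m$. For smaller $\eps$ we thus have $K(m,\eps)=\Theta(m)$.

\subsection{Splitting methods}

Call an algorithm a \emph{dimension-free splitting method} if it has the following three properties. It uses no randomness beyond that of the SO. It accesses $f_i$ only through the SO, and $g_i,h_i$ only through proximal maps. Each agent makes at most $Q$ such calls, where $Q$ may depend on all parameters except the dimensions. Messages and computation remain unrestricted. The class contains distributed STriPD and the method of Section \ref{sec:baseline}.

\begin{theorem}\label{thm:split}
There is an absolute constant $\eps_0>0$ such that, for $m\geq16$ and $0<\eps\leq\eps_0$, the optimal number of rounds for dimension-free splitting methods is $\Theta(\sqrt m/\eps)$. The lower bound holds on trees of degree at most three.
\end{theorem}
\begin{proof}
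The upper bound follows from \eqref{eq:baseline}. For the lower bound, rescale so that $\eps\leq1/50$. Given a $K$-round method, put
\begin{gather*}
n=K+1,\qquad\ell=\lceil1600\eps^2n\rceil,\\
\nu=2\lceil n/\ell\rceil+1,\qquad\nu'=2n+1,\qquad\delta=\nu^{-1/2}.
\end{gather*}
Let $N$ be the least power of two with $N\geq\max\{2,400\eps^2\nu\nu'\}$. Since $\eps^2\nu\leq1/800+3\eps^2\leq1/400$, we have
\begin{equation}\label{eq:small}
\eps\leq\delta/20,\qquad\eps\sqrt{\nu'/N}\leq\delta/20.
\end{equation}

\emph{The instance.} A \emph{chain of size $k$} consists of two agents $P,P'$ whose variables $x,x'\in\R^d$ are joined by a wire, and of orthonormal vectors $e_1,\dots,e_k\in\R^d$ specific to that chain. The cost $g_P$ is the indicator of the constraints
\[
\inner{e_1,x}=\omega,\qquad\inner{e_{t+1}-e_t,x}=0\quad(t\text{ even},\ 2\leq t<k).
\]
The cost $g_{P'}$ is the indicator of $\inner{e_{t+1}-e_t,x'}=0$ for odd $t<k$. Telescoping gives
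\begin{equation}\label{eq:tele}
e_k=\chi+\chi',\qquad\norm\chi\leq\sqrt k,
\end{equation}
where $\chi=e_1+\sum_{t\text{ even}}(e_{t+1}-e_t)$ and $\chi'=\sum_{t\text{ odd}}(e_{t+1}-e_t)$.

Take $N$ \emph{supply chains}, each of size $\nu$, with a wire of length $\ell$ and the constant $\omega=\pi\delta/2$. In each, $P'$ has an additional variable $a$ and the smooth cost
\[
\delta^2\psi_{\cos}\big(\inner{e_\nu,x'}/\delta,\ a/\delta\big).
\]
These $N$ agents are the leaves of a collector. Its exit edge leads to the agent $P$ of an \emph{alarm chain} of size $\nu'$, with a wire of length one. In this chain $\omega$ is a variable of $P$, which the exit edge equates with $o$. All unspecified costs vanish.

There is a bounded exact solution. On each supply wire take the variable $\frac{\pi\delta}2\sum_te_t$, of norm $\pi/2$, and set all other variables to zero. The gradient of a sensor is then $(\frac{\pi\delta}2e_\nu,0)$. By \eqref{eq:tele}, it is balanced by normal vectors at $P,P'$ and multipliers $\pm\frac{\pi\delta}2\chi$ on the wire, of norm at most $\pi/2$.

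Using $\nu\ell\leq5n$, $\nu'\leq3n$ and $N\leq2+800\eps^2\nu\nu'$, the number of agents is at most
\[
4N\ell\leq m_0\eqdef8+61000\,\eps^2n^2.
\]
Suppose $m_0\leq m$.

\emph{Hiding the last vectors.} Each agent acts in phases $0,\dots,K$, separated by the rounds. Its action depends only on earlier phases of itself and its neighbors. We may simulate the actions in any order that respects this dependence.

Group the phases into consecutive blocks of length at most $\ell$, using $\lceil n/\ell\rceil$ blocks. In each block, first simulate the actions of the collector and the alarm chain, together with those on which they depend. Then simulate the rest. The agent $P$ of a supply chain is at distance $\ell$ from the collector, so all its actions fall in the second part. Call a maximal run of actions by one end of a chain, uninterrupted by the other end, a \emph{turn}. A supply chain has at most $2\lceil n/\ell\rceil=\nu-1$ turns. The alarm chain has at most $2n=\nu'-1$.

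We choose the vectors of each chain during the simulation, in the order $e_1,e_2,\dots$. At the start of a turn we choose at most one new vector, so that the number chosen is odd in turns of $P$ and even in turns of $P'$. It is taken orthogonal to the earlier vectors and to the $\R^d$-components of all earlier queries of $P$ and $P'$. Proximal queries are answered using only the constraints among the chosen vectors. Gradient queries are answered as if $\inner{e_\nu,x'}=0$. At the end, the remaining vectors are chosen orthogonal also to the outputs $x,x'$. The dimension $d=\nu+\nu'+2Q+2$ suffices.

These answers are correct for the final instance. The constraints of one agent have mutually orthogonal normals, and each omitted constraint involves only later vectors, so the query already satisfies it. The last vector of a chain is chosen only at the end. At $\inner{e_\nu,x'}=0$, the sensor's gradient in $x'$ is zero and its derivative in $a$ is $\delta\phi'(a/\delta-1)$, and neither involves $e_\nu$. We have thus produced an instance on which, in every chain, the output $x'$ is orthogonal to the last vector.

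\emph{The output is not an $\eps$-solution.} Suppose it is. Its residuals are finite, so it satisfies the constraints in $g_P,g_{P'}$ exactly. In the alarm chain, \eqref{eq:tele} gives
\[
0=\inner{e_{\nu'},x'}=\inner{\chi,x'}=\omega+\inner{\chi,x'-x}.
\]
Hence $|\omega|\leq\eps\sqrt{\nu'}$ and $|o|\leq2\eps\sqrt{\nu'}$. Next, test stationarity at $P$ against $(1,\sum_te_t)$ and at $P'$ against $\sum_te_t$, and add. Both directions satisfy the respective constraints, so the normal vectors drop out. The multiplier of the wire cancels, leaving $|y_0|\leq3\eps\sqrt{\nu'}$.

By Lemma \ref{lem:collector} and \eqref{eq:small}, the mean reading is at most $0.3\,\delta$, and $|\phi'(a/\delta-1)|\leq0.4$ at each leaf. As $\phi'(1/2)>0.4$, every reading exceeds $\delta/2$, a contradiction.

Therefore $m_0>m$. For $m\geq16$ this gives $K+1>\sqrt m/(350\eps)$, and a small $\eps_0$ absorbs the additive constant.
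\end{proof}

\section{Conclusions}

Local step sizes and local messages give problem \eqref{eq:P} a size-independent running time for the average agent, but no algorithm extends this to every agent. For small $\eps\geq1/m$, that guarantee costs $m^{1/4}\eps^{-3/4}$ rounds up to a logarithmic factor, with or without heavy-tailed noise. Dimension-free splitting methods need $\Theta(\sqrt m/\eps)$ rounds, so for them the bound inherited from the Euclidean analysis is sharp. We have not closed the gap of $(\log m)^{3/4}$ between Theorems \ref{thm:upper} and \ref{thm:lower}, nor extended Theorem \ref{thm:split} to internally randomized methods. It also remains open which exponent can be reached in fixed dimension with short messages and polynomial-time computation.

\end{document}
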